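# Network Classifiers with Reliable Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

In Social Machine Learning (SML), a network accumulates the outputs of independently trained classifiers and grows more confident as data stream in. This work asks whether that confidence can be trusted. With $M$ classes and the true likelihoods, the belief in the true class falls below $\alpha$ with probability at most $M\alpha$. We show that any softmax classifier of finite risk can be post-processed to support the same bound at all times, with probability $1-\beta$ over a held-out set of $N$ correctly labeled samples per class. The classifier need not be accurate and the classes need not be distinguishable. A value of $N$ polynomial in $M$ and $\log(1/\beta)$ suffices, and the added risk vanishes as $N$ grows. For logits bounded by a fixed constant, the likelihood models lose $O(M\sqrt{\log(M/\beta)/N})$ in Kullback–Leibler accuracy. This order is optimal in the worst case when $M\ge4$, $\beta\le(2M)^{-4}$ and $N\ge M^2\log(1/\beta)$.

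## 1. Introduction and Related Work

Social learning lets a network of agents identify the class that generates their streaming observations, provided that they know the likelihood models. The SML strategy of Bordignon, Vlaski, Matta and Sayed [1] removes this requirement. Each agent trains a classifier, debiases its logit by subtracting the training mean, and uses the result as a log-likelihood ratio. For two classes, if the network risk is below $\log2$ and the training sets are large, the decisions are eventually correct with high probability.

Later work sharpened this guarantee [2], treated finite streams [3] and single test samples [4], and allowed online training with several classes [5]. These results concern the *decisions*, and they assume that the trained models tell the classes apart. The classifier-based sequential tests of [6] also assume separability, while the uncertain likelihoods of [7] require a parametric family.

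SML also outputs *beliefs*, and their growing confidence is one of its stated attractions. It is natural to ask whether some debiasing makes this confidence justified. The original one does not. In Section 5, a perfectly trained agent assigns less than $0.12\%$ to the true class with probability above one half.

The property needed is that, under each class, the ratio of any other score to the score of that class has mean at most one. In other words, all pairwise ratios must be e-values [8]. The inequality must hold exactly, because any excess compounds over time. Deflating a ratio by a safety factor does not suffice, because this inflates its reciprocal. Full multi-class calibration would suffice, but even testing for it takes exponentially many samples in $M$ [9].

For *known* distributions there is a classical solution. The maximizer of expected log-likelihood over a convex set has the required property against every member of the set. This is the optimality condition for log-optimal portfolios [10, Ch. 16] and for the reverse information projection [8, 11, 12], and it is our starting point. We also borrow mixtures of scaled posteriors from speech recognition [13], the fusion penalty from convex clustering [14], and offsets in the spirit of Groves' transfers [15]. The contribution is to obtain the exact property from *finitely many samples* of unknown distributions, and to determine its cost.

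We show that *i)* a concave program on held-out data, followed by an explicit debiasing step, achieves this for any classifier of finite risk; and *ii)* for bounded logits and polynomially small failure probability $\beta$, on the order of $M^2\log(1/\beta)$ samples *per class* are necessary and sufficient to do so with a small constant increase in risk.

*Notation:* Streaming data, and quantities that depend on them, are in bold. A tilde marks an average over held-out data. We write $D(\cdot\|\cdot)$ for the Kullback–Leibler divergence, $s\wedge t=\min\{s,t\}$, and $\mathcal S$ for the probability simplex in $\mathbb R^M$. Logarithms are natural.

## 2. The Decision-Making Problem

There are $K$ agents and a true class $\gamma\in\Gamma\triangleq\{1,\dots,M\}$, with $M\ge2$. At time $i$, agent $k$ observes a feature $\boldsymbol h_{k,i}$ with unknown distribution $L_{k,\gamma}$. The vectors $(\boldsymbol h_{1,i},\dots,\boldsymbol h_{K,i})$ are i.i.d. over time, with arbitrary dependence across agents. Expectation under class $\gamma$ is denoted by $\mathbb E_\gamma$.

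In place of likelihoods, agent $k$ uses positive *scores* $u_{k,m}(h)$, $m\in\Gamma$. Starting from uniform beliefs, the network runs

$$
\boldsymbol\psi_{k,i}(m)\propto\boldsymbol\varphi_{k,i-1}(m)^{1-\delta}\,u_{k,m}(\boldsymbol h_{k,i}),\qquad
\boldsymbol\varphi_{k,i}(m)\propto\prod_{\ell=1}^K\boldsymbol\psi_{\ell,i}(m)^{a_{\ell k}}. \tag{1}
$$

Here $\delta\in[0,1)$, and $A=[a_{\ell k}]$ is left-stochastic and primitive, with Perron vector $\pi$. This is the form used in [2]. In [1], the scores are also raised to the power $\delta>0$, which leaves the decisions unchanged.

Dropping the agent index, we call the scores **reliable** if

$$
\mathbb E_\gamma\!\left[\frac{u_{\gamma'}(\boldsymbol h)}{u_\gamma(\boldsymbol h)}\right]\le1\qquad\text{for all }\gamma,\gamma'\in\Gamma. \tag{2}
$$

An agent *fuses* two classes if $u_\gamma\equiv u_{\gamma'}$. Its scores are **strictly reliable** if (2) is strict for every pair that it does not fuse. The next lemma explains these definitions by standard martingale arguments; see [8, 16] for related uses of (2).

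**Lemma 1 (Meaning of Reliability).** *Fix the scores, and let $\gamma$ be the true class.*

*(a) If all agents have reliable scores, then $\mathbb P(\boldsymbol\varphi_{k,i}(\gamma)\le\alpha)\le M\alpha$ for all $k$, $i$ and $\alpha>0$. For $\delta=0$, moreover,*

$$
\mathbb P\Big(\textstyle\sum_k\pi_k\boldsymbol\varphi_{k,i}(\gamma)\le\alpha\ \text{ for some } i\Big)\le M\alpha. \tag{3}
$$

*(b) Conversely, let $K=1$ and $\delta=0$. If there is a constant $C$ such that $\mathbb P(\boldsymbol\varphi_{1,i}(\gamma)\le\alpha)\le C\alpha$ for all $i$ and $\alpha$, then (2) holds for this $\gamma$ and every $\gamma'$.*

*(c) Suppose that all scores are strictly reliable, and let $\Gamma_\gamma$ be the set of classes that every agent fuses with $\gamma$. For $\delta=0$, all beliefs converge almost surely to the uniform distribution on $\Gamma_\gamma$. If $\Gamma_\gamma=\{\gamma\}$, the steady-state error probability for $\delta>0$ vanishes as $\delta\to0$.* ■

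*Proof:* Fix $\gamma'$ and set

$$
\boldsymbol Z_{k,i}=\frac{\boldsymbol\varphi_{k,i}(\gamma')}{\boldsymbol\varphi_{k,i}(\gamma)},\qquad
\boldsymbol r_{k,i}=\frac{u_{k,\gamma'}(\boldsymbol h_{k,i})}{u_{k,\gamma}(\boldsymbol h_{k,i})},\qquad
\nu_k=\mathbb E_\gamma\boldsymbol r_{k,i}.
$$

By (1), $\boldsymbol Z_{k,i}=\prod_\ell(\boldsymbol Z_{\ell,i-1}^{1-\delta}\boldsymbol r_{\ell,i})^{a_{\ell k}}$. Hölder's inequality, independence over time and Jensen's inequality give $\mathbb E_\gamma\boldsymbol Z_{k,i}\le\prod_\ell[(\mathbb E_\gamma\boldsymbol Z_{\ell,i-1})^{1-\delta}\nu_\ell]^{a_{\ell k}}$. Iterating,

$$
\log\mathbb E_\gamma\boldsymbol Z_{k,i}\le\sum_{s=1}^i(1-\delta)^{s-1}\sum_\ell[A^s]_{\ell k}\log\nu_\ell. \tag{4}
$$

(a) The right side of (4) is nonpositive. Summing over $\gamma'$ gives $\mathbb E_\gamma[1/\boldsymbol\varphi_{k,i}(\gamma)]\le M$, and Markov's inequality applies. For $\delta=0$, the arithmetic–geometric mean inequality and $A\pi=\pi$ give $\sum_k\pi_k\boldsymbol Z_{k,i}\le\sum_\ell\pi_\ell\boldsymbol Z_{\ell,i-1}\boldsymbol r_{\ell,i}$. Thus $\sum_k\pi_k/\boldsymbol\varphi_{k,i}(\gamma)$ is a nonnegative supermartingale that starts at $M$. By Ville's inequality, it ever reaches $1/\alpha$ with probability at most $M\alpha$. It dominates $1/\sum_k\pi_k\boldsymbol\varphi_{k,i}(\gamma)$, which proves (3).

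(b) Since $\boldsymbol Z_{1,i}\le1/\boldsymbol\varphi_{1,i}(\gamma)$, integrating the tail bound gives, for $s\in(0,1)$,

$$
(\mathbb E_\gamma\boldsymbol r_{1,1}^s)^i=\mathbb E_\gamma\boldsymbol Z_{1,i}^s\le1+\frac{Cs}{1-s}.
$$

As $i$ is arbitrary, $\mathbb E_\gamma\boldsymbol r_{1,1}^s\le1$. Let $s\uparrow1$ and use Fatou's lemma.

(c) If $\gamma'\in\Gamma_\gamma$, then $\boldsymbol Z_{k,i}\equiv1$. Otherwise $c\triangleq-\sum_\ell\pi_\ell\log\nu_\ell>0$. Since $[A^s]_{\ell k}\to\pi_\ell$ geometrically, the right side of (4) is $-c\sum_{s\le i}(1-\delta)^{s-1}+O(1)$, uniformly in $i$ and $\delta$. For $\delta=0$ the means are summable, so $\boldsymbol Z_{k,i}\to0$ almost surely. For $\delta>0$, Markov's inequality gives $\limsup_i\mathbb P(\boldsymbol Z_{k,i}\ge1)=O(e^{-c/\delta})$. □

Reliability is a local property, so from now on we consider one agent.

## 3. Local Classifiers

The agent owns a classifier $p(h)=(p_1(h),\dots,p_M(h))\in\mathcal S$ with positive entries. It may have been trained in any way, and is now frozen. The agent also has a *held-out set* of $N$ samples from each $L_\gamma$. These samples are independent of each other, of the classifier, and of the prediction stream. We write $\widetilde{\mathbb E}_\gamma$ for the average over those of class $\gamma$.

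Constant scores are reliable but useless, so we must measure what is lost in passing from $p$ to $u$. The first measure is the increase in the logistic risk

$$
R(u)\triangleq-\frac1M\sum_\gamma\mathbb E_\gamma\log\frac{u_\gamma}{\sum_mu_m}.
$$

We assume throughout that $R(p)<\infty$.

The second measure compares likelihood models class by class. Let $\bar L=\frac1M\sum_\gamma L_\gamma$, with expectation $\bar{\mathbb E}$, and let $\mu_m=\bar{\mathbb E}p_m$. The classifier implies the likelihood models $(p_\gamma/\mu_\gamma)\bar L$, which are exact when $p$ is the true posterior. Call the scores *normalized* if $\bar{\mathbb E}u_\gamma\le1$ for all $\gamma$, so that each $u_\gamma\bar L$ is a sub-probability measure. Their *likelihood loss* is

$$
\mathcal E(u)\triangleq\max_\gamma\Big[D(L_\gamma\|u_\gamma\bar L)-D\big(L_\gamma\|\tfrac{p_\gamma}{\mu_\gamma}\bar L\big)\Big]=\max_\gamma\mathbb E_\gamma\log\frac{p_\gamma}{\mu_\gamma u_\gamma}.
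$$

## 4. Reliable Social Machine Learning

Fix $\beta\in(0,1)$ and let

$$
\eta\triangleq\sqrt{\frac{\log(4M^2/\beta)}{N}},\qquad\zeta\triangleq\sqrt{\eta^2+\frac{M\log N}{N}}.
$$

The strategy uses a concave increasing function $\omega$ and the constant $\varepsilon\triangleq2M^2\omega(1/M)$. We consider two settings.

**(A) Bounded logits.** For a known $\kappa$, we have $p_l(h)\le\kappa\,p_m(h)$ for all $l,m,h$. Take $\omega(t)=\tau t$ with $\tau=3\kappa^4\eta$, so that $\varepsilon=6\kappa^4M\eta$.

**(B) Arbitrary logits.** Take $\omega(t)=\tau\sqrt t$ with $\tau=16\zeta$, so that $\varepsilon=32M^{3/2}\zeta$. Here we require $N$ large enough that $\varepsilon\le1$.

The agent performs three steps. First, it *scales* its outputs. With $\widetilde\mu_m=\frac1M\sum_\gamma\widetilde{\mathbb E}_\gamma p_m$, it sets

$$
b_m\triangleq\Big(\sqrt{\widetilde\mu_m}+\frac{\eta}{\sqrt M}\Big)^2,\qquad g_m(h)\triangleq\frac{p_m(h)}{b_m}.
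$$

Second, it *mixes* them, taking any measurable solution of the concave program

$$
\max_{w_1,\dots,w_M\in\mathcal S}\ \sum_\gamma\widetilde{\mathbb E}_\gamma\log(w_\gamma^\top g)+\sum_{\gamma,\gamma'}\sum_m\omega(w_{\gamma m}\wedge w_{\gamma'm}). \tag{5}
$$

The double sum is over all ordered pairs, including $\gamma=\gamma'$. In setting (A), it equals a constant minus the fusion penalty $\tau\sum_{\gamma<\gamma'}\|w_\gamma-w_{\gamma'}\|_1$.

Third, it *debiases* the mixtures. With the solution of (5) held fixed, it defines

$$
\Omega(v)\triangleq2\sum_{\gamma'}\sum_m\omega(v_m\wedge w_{\gamma'm}),\qquad
u_\gamma(h)\triangleq e^{\Omega(w_\gamma)-\varepsilon}\;w_\gamma^\top g(h). \tag{6}
$$

The function $\Omega$ is concave, and Jensen's inequality gives $0\le\Omega\le\varepsilon$ on $\mathcal S$.

### 4.1. SML Reliability

For $\gamma\ne\gamma'$, let $R_{\gamma\gamma'}$ be the infimum of $R(Tp)$ over nonnegative $M\times M$ matrices $T$ that have no zero row and whose rows $\gamma$ and $\gamma'$ coincide. This is the best risk obtainable by mixing the outputs while ignoring the distinction between the two classes. For $M=2$, it equals $\log2$.

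**Theorem 1 (SML Reliability).** *In either setting, and for any distributions $L_1,\dots,L_M$, the following holds with probability at least $1-\beta$ over the held-out set. The scores (6) are normalized and strictly reliable, and*

$$
R(u)\le R(p)+\varepsilon+2\eta, \tag{7}
$$

$$
\mathcal E(u)\le\varepsilon+\frac{4\eta}{\sqrt{M\min_m\mu_m}}, \tag{8}
$$

$$
\mathbb E_\gamma\log\frac{u_\gamma}{u_{\gamma'}}\ge M\big(R_{\gamma\gamma'}-R(p)-\varepsilon-2\eta\big)\quad\text{for all }\gamma\ne\gamma'. \tag{9}
$$

*In setting (A), the right side of (8) is at most $8\kappa^4M\eta$.* ■

The idea is that each $w_\gamma$ maximizes its own empirical log-likelihood plus the *common* function $\Omega$, and does so at a corner of $\Omega$. A maximum at a corner is unaffected by small changes in the gradient. Hence $w_\gamma$ is also the exact maximizer under the unknown distribution $L_\gamma$.

Two lemmas make this precise. They involve the true and empirical gradients

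$$
G_{\gamma m}\triangleq\mathbb E_\gamma\frac{g_m}{w_\gamma^\top g},\qquad
\widetilde G_{\gamma m}\triangleq\widetilde{\mathbb E}_\gamma\frac{g_m}{w_\gamma^\top g},
$$

where $\mathbb E_\gamma$ integrates over a fresh feature only.

**Lemma 2 (Optimality with a Margin).** *For every held-out set, $\gamma\in\Gamma$ and $v\in\mathcal S$,*

$$
\sum_m\widetilde G_{\gamma m}(v_m-w_{\gamma m})+\sum_m\omega'(w_{\gamma m})\,|v_m-w_{\gamma m}|\le\Omega(w_\gamma)-\Omega(v). \tag{10}
$$

*In setting (B), we use the conventions $\omega'(0)=\infty$ and $\infty\cdot0=0$.* ■

*Proof:* Replace $w_\gamma$ in (5) by $y\in\mathcal S$, keeping the other vectors fixed. The penalty terms that involve $y$ are

$$
\begin{aligned}
&2\sum_{\gamma'\ne\gamma}\sum_m\omega(y_m\wedge w_{\gamma'm})+\sum_m\omega(y_m)\\
&\qquad=\Omega(y)+\sum_m\big[\omega(y_m)-2\,\omega(y_m\wedge w_{\gamma m})\big]\\
&\qquad=\Omega(y)+\sum_m|\omega(y_m)-\omega(w_{\gamma m})|-\sum_m\omega(w_{\gamma m}),
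\end{aligned}
$$

where we used the monotonicity of $\omega$ and $|s-t|=s+t-2(s\wedge t)$. Optimality of $w_\gamma$ therefore gives

$$
\widetilde{\mathbb E}_\gamma\log\frac{y^\top g}{w_\gamma^\top g}+\sum_m|\omega(y_m)-\omega(w_{\gamma m})|\le\Omega(w_\gamma)-\Omega(y).
$$

Take $y=w_\gamma+t(v-w_\gamma)$ with $t\in(0,1]$. By concavity, the right side is at most $t[\Omega(w_\gamma)-\Omega(v)]$. Dividing by $t$ and letting $t\downarrow0$ yields (10). □

We will use the following bound. If $\widetilde z$ is an average of $n$ independent $[0,1]$-valued variables and has mean $z$, then

$$
\mathbb P\big(|\sqrt{\widetilde z}-\sqrt z|\ge t\big)\le2e^{-nt^2}. \tag{11}
$$

Indeed, Hoeffding's inequality [17, Thm. 1] bounds each tail beyond a level $y$ by $\exp\{-nD(\mathrm{Ber}(y)\|\mathrm{Ber}(z))\}$, and this divergence is at least $(\sqrt y-\sqrt z)^2$.

**Lemma 3 (Gradient Concentration).** *In either setting, with probability at least $1-\beta/2$,*

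$$
|G_{\gamma m}-\widetilde G_{\gamma m}|<\omega'(w_{\gamma m})<\infty\quad\text{for all }\gamma,m. \tag{12}
$$

■

*Proof for setting (A):* Fix $\gamma$ and $m$, and consider the functions $p_m/(v^\top p)$, $v\in\mathcal S$. They are reciprocals of convex combinations of the $M$ functions $p_l/p_m$, which take values in $[1/\kappa,\kappa]$. By Massart's lemma, these convex combinations have Rademacher complexity at most $\kappa\sqrt{2\log M/N}\le\kappa\eta$. The reciprocal is $\kappa^2$-Lipschitz on this interval, so by contraction our class has complexity at most $\kappa^3\eta$.

For a $[0,\kappa]$-valued class of complexity $\mathcal R$, each one-sided uniform deviation exceeds $2\mathcal R+\kappa\sqrt{t/(2N)}$ with probability at most $e^{-t}$. These three standard facts can be found in [18, Chs. 3 and 5]. Take $t=N\eta^2$ and a union bound over $\gamma$, $m$ and both signs. With probability at least $1-\beta/2$,

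$$
\sup_{v\in\mathcal S}\Big|(\mathbb E_\gamma-\widetilde{\mathbb E}_\gamma)\frac{p_m}{v^\top p}\Big|<3\kappa^3\eta\quad\text{for all }\gamma,m.
$$

Now put $S=\sum_lw_{\gamma l}/b_l$ and $v_l=w_{\gamma l}/(b_lS)$. Then

$$
\frac{g_m}{w_\gamma^\top g}=\frac1{b_mS}\cdot\frac{p_m}{v^\top p}.
$$

Since $\widetilde\mu_l\le\kappa\widetilde\mu_m$, we have $b_l\le\kappa b_m$, and hence $b_mS\ge1/\kappa$. Thus $|G_{\gamma m}-\widetilde G_{\gamma m}|<3\kappa^4\eta=\tau$.

*Proof for setting (B):* We have $\zeta\ge\eta\ge N^{-1/2}$. The condition $\varepsilon\le1$ therefore implies $\tau\le1$, $\eta\le1$ and $N\ge1024M^3$.

Apply (10) with $v$ equal to the $m$-th vertex of $\mathcal S$. Since $\sum_l\widetilde G_{\gamma l}w_{\gamma l}=1$,

$$
\widetilde G_{\gamma m}+\omega'(w_{\gamma m})(1-w_{\gamma m})\le1+\varepsilon\le2.
$$

In particular $w_{\gamma m}>0$. Using $t\,\omega'(t)\le\tau/2\le1/2$, we obtain

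$$
\widetilde G_{\gamma m}\le2,\qquad\omega'(w_{\gamma m})\le\tfrac52,\qquad w_{\gamma m}\ge\tau^2/25. \tag{13}
$$

For $x\in[N^{-1},N^2]^M$, let $\rho_m^x=x_mp_m/(x^\top p)\in[0,1]$. Place a grid of spacing $s=N^{-1/2}$ on each coordinate $\log x_l$. The product grid has at most $(3\sqrt N\log N+1)^M\le N^M$ points. Rounding $x$ down to the grid multiplies $\rho_m^x$ by a factor in $[e^{-s},e^s]$. It therefore changes the square root of any mean of $\rho^x_m$ by at most $s/2$.

Apply (11) with $t=\zeta$ at every grid point. Except with probability $2M^2N^Me^{-N\zeta^2}=\beta/2$,

$$
\Big|\sqrt{\mathbb E_\gamma\rho_m^x}-\sqrt{\widetilde{\mathbb E}_\gamma\rho_m^x}\Big|\le\zeta+s\le2\zeta\quad\text{for all }\gamma,m,x.
$$

The choice $x_l=w_{\gamma l}/b_l$ lies in $[N^{-1},N^2]$, by (13) and $\eta^2/M\le b_l\le4$. For this choice, the two means are $w_{\gamma m}G_{\gamma m}$ and $w_{\gamma m}\widetilde G_{\gamma m}$. Hence

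$$
\Big|\sqrt{G_{\gamma m}}-\sqrt{\widetilde G_{\gamma m}}\Big|\le y\triangleq\frac{2\zeta}{\sqrt{w_{\gamma m}}}=\frac{\omega'(w_{\gamma m})}{4}\le\frac58.
$$

Consequently, $|G_{\gamma m}-\widetilde G_{\gamma m}|\le y(2\sqrt2+y)<4y=\omega'(w_{\gamma m})$. □

*Proof of Theorem 1:* Apply (11) to the $MN$ held-out samples, with $t=\eta/\sqrt M$. Except with probability $2Me^{-N\eta^2}\le\beta/2$,

$$
\mu_m\le b_m\le\big(\sqrt{\mu_m}+2\eta/\sqrt M\big)^2\quad\text{for all }m. \tag{14}
$$

Suppose that (12) and (14) hold. Then $\bar{\mathbb E}g_m\le1$, so the scores are normalized. For $v\ne w_\gamma$, combining (10) with (12) gives

$$
\mathbb E_\gamma\frac{v^\top g}{w_\gamma^\top g}
=1+\sum_mG_{\gamma m}(v_m-w_{\gamma m})
<1+\Omega(w_\gamma)-\Omega(v)\le e^{\Omega(w_\gamma)-\Omega(v)}. \tag{15}
$$

If $w_{\gamma'}\ne w_\gamma$, taking $v=w_{\gamma'}$ shows that $\mathbb E_\gamma[u_{\gamma'}/u_\gamma]<1$. If $w_{\gamma'}=w_\gamma$, the two scores coincide. This proves strict reliability.

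Since $\Omega\ge0$, (15) also gives $\mathbb E_\gamma[v^\top g/u_\gamma]\le e^\varepsilon$, a bound that is immediate for $v=w_\gamma$. Take $v$ to be the $\gamma$-th vertex and use Jensen's inequality:

$$
\mathbb E_\gamma\log\frac{p_\gamma}{u_\gamma}\le\varepsilon+\log b_\gamma. \tag{16}
$$

By (14), $\log(b_\gamma/\mu_\gamma)\le4\eta/\sqrt{M\mu_\gamma}$, which proves (8). In setting (A) we have $M\mu_\gamma\ge1/\kappa$, which gives the last assertion of the theorem.

Any normalized scores satisfy $\bar{\mathbb E}\log\sum_mu_m\le\log M$, and hence

$$
R(u)\le\bar R(u)\triangleq\log M-\frac1M\sum_\gamma\mathbb E_\gamma\log u_\gamma.
$$

Minkowski's inequality gives $\sum_mb_m\le(1+\eta)^2$. Averaging (16) over $\gamma$ and using the concavity of the logarithm,

$$
\bar R(u)\le R(p)+\varepsilon+\log\sum_mb_m\le R(p)+\varepsilon+2\eta.
$$

This proves (7). Finally, form $u'$ from $u$ by replacing $u_\gamma$ with $u_{\gamma'}$. These scores are normalized and are admissible in the definition of $R_{\gamma\gamma'}$. Therefore

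$$
R_{\gamma\gamma'}\le\bar R(u')=\bar R(u)+\frac1M\mathbb E_\gamma\log\frac{u_\gamma}{u_{\gamma'}},
$$

and (9) follows. □

If all $K$ agents use this strategy, Lemma 1(a) and (c) apply with probability at least $1-K\beta$. No identifiability assumption is involved. On each pair of classes, an agent either abstains exactly or contributes a drift toward the truth. Whether it abstains can be read off its weights.

By (9), the network is consistent whenever each pair of classes has some agent with $R(p)+\varepsilon+2\eta<R_{\gamma\gamma'}$. For $M=2$, one agent with risk below $\log2-\varepsilon-2\eta$ is enough. This holds for any Perron vector and however poorly the other classifiers were trained, provided that the held-out sets are correctly labeled.

### 4.2. Sample Complexity

The factor $M$ in $\varepsilon$ may look like an artifact of the penalty, since two well-separated classes can be told apart from few samples. The next result shows that it is unavoidable. Classes that *might* coincide have to be fused, and fusion propagates along a chain of similar classes.

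**Theorem 2 (The Cost of Reliability).** *Let $M\ge4$, $0<\beta\le(2M)^{-4}$, $N\ge1$, and*

$$
\xi\triangleq\min\Big\{1,\;M\sqrt{\log(1/\beta)/N}\Big\}.
$$

*There are distributions $L_1,\dots,L_M$ on a two-point space, whose true posterior $p$ satisfies (A) with $\kappa=3$, such that the following holds. Take any rule, possibly randomized, that maps this $p$ and a held-out set to positive scores. Suppose that its output is reliable with probability at least $1-\beta$, whatever distributions generate the data. Then, under $L_1,\dots,L_M$, with probability at least $1/2$:*

*(a) the rule fuses $M-2$ classes, two of which are at total variation distance $\xi/16$;*

*(b) $R(u)\ge R(p)+\xi^2/3072$;*

*(c) $\mathcal E(u)\ge\xi/64$, if the scores are normalized;*

*(d) $\mathbb E_M\log(u_M/u_1)\le D(L_M\|L_1)-\xi/16$.* ■

*Proof:* For $h\in\{-1,+1\}$, let $P_\theta(h)=(1+\theta h)/2$. Set $a=\xi/16$ and $J=M-2$. Take $L_\gamma=P_{\theta_\gamma}$, where $\theta_1,\dots,\theta_J$ are equally spaced from $-a$ to $a$, $\theta_{M-1}=-1/2$ and $\theta_M=1/2$. Then $\bar L=P_0$ and $p_\gamma(h)=(1+\theta_\gamma h)/M$, so (A) holds with $\kappa=3$. The spacing $d=2a/(M-3)$ is at most $\xi/(2M)$, and thus $Nd^2\le\frac14\log(1/\beta)$.

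(a) For $j<J$, consider the alternative in which $L_j$ is replaced by $L_{j+1}$. Under it, reliability requires the ratio $r=u_j/u_{j+1}$ to satisfy $\mathbb E_{j+1}[r+1/r]\le2$, which forces $r\equiv1$. The event $\{u_j\not\equiv u_{j+1}\}$ therefore has probability at most $\beta$ under the alternative. By the Cauchy–Schwarz inequality, its probability under the original distributions is at most

$$
\sqrt{\beta\Big(1+\frac{d^2}{1-\theta_{j+1}^2}\Big)^N}\le\sqrt\beta\,e^{Nd^2}\le\beta^{1/4}\le\frac1{2M}.
$$

Hence, except with probability $\beta+(M-3)/(2M)\le1/2$, the scores are reliable and $u_1\equiv\dots\equiv u_J$. We work on this event from now on. The distance between $L_1$ and $L_J$ is $a$.

(b) Let $q=u/\sum_mu_m$. Let $p'$ be obtained from $p$ by replacing its first $J$ entries with their average, $1/M$. As $p'_j/q_j$ is the same for all $j\le J$, we have $D(p\|q)=D(p\|p')+D(p'\|q)$ at every $h$. Using Pinsker's inequality and $\sum_{j\le J}\theta_j^2\ge Ja^2/3\ge Ma^2/6$,

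$$
R(u)-R(p)=\bar{\mathbb E}D(p\|q)\ge\frac1M\sum_{j\le J}D(P_{\theta_j}\|P_0)\ge\frac1{2M}\sum_{j\le J}\theta_j^2\ge\frac{a^2}{12}.
$$

(c) Write $u_+=u_M$, $u_-=u_{M-1}$ and $\mathcal E=\mathcal E(u)=\max_\gamma D(L_\gamma\|u_\gamma P_0)$. We may assume that $\mathcal E\le1/32$. Pinsker's inequality, with any missing mass assigned to a third symbol, gives $|u_\pm(h)-(1\pm h/2)|\le1/4$. Thus $h\,[u_+(h)-u_-(h)]\ge1/2$ for both values of $h$.

Since $u_J\equiv u_1$, reliability gives $\mathbb E_J[u_+/u_1]\le1$ and $\mathbb E_1[u_-/u_1]\le1$. The average of these two inequalities is

$$
\bar{\mathbb E}\,\frac{u_++u_-}{2u_1}+\frac a2\,\bar{\mathbb E}\,\frac{\boldsymbol h\,(u_+-u_-)}{u_1}\le1.
$$

The second term is at least $a/4$, because $\bar{\mathbb E}[1/u_1]\ge1$. For the first term, note that $P_0=(L_{M-1}+L_M)/2$. Joint convexity of $D$ gives $\bar{\mathbb E}\log\frac{u_++u_-}2\ge-\mathcal E$, while normalization gives $\bar{\mathbb E}\log u_1\le0$. By Jensen's inequality, the first term is at least $e^{-\mathcal E}\ge1-\mathcal E$. Hence $\mathcal E\ge a/4$.

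(d) A change of measure and Jensen's inequality give

$$
\mathbb E_M\log\frac{u_M}{u_1}\le D(L_M\|L_J)+\log\mathbb E_J\frac{u_M}{u_J}\le D(L_M\|L_J).
$$

Moreover, $D(L_M\|L_1)-D(L_M\|L_J)=\frac12\log\frac{1+a}{1-a}\ge a$. □

To compare the two theorems, fix $\kappa\ge3$ and let $M\ge4$ and $\beta\le(2M)^{-4}$. Then $\log(4M^2/\beta)\le\frac32\log(1/\beta)$. Also, the constant scores $u_\gamma\equiv1$ have $\mathcal E(u)\le2\log\kappa$, which covers the case $\xi=1$. The smallest likelihood loss that a reliable rule can guarantee in setting (A) is therefore

$$
\Theta\Big(\min\Big\{1,\;M\sqrt{\log(1/\beta)/N}\Big\}\Big),
$$

with constants that depend only on $\kappa$. Similarly, keeping the added risk below a fixed small constant takes $N=\Theta(M^2\log(1/\beta))$ samples per class. Part (d) shows that the loss has an operational meaning, since it slows the rate at which a wrong class is rejected.

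Some gaps remain. For the average risk, our bounds leave the dependence on $N$ between $1/N$ and $1/\sqrt N$. For unbounded logits, they leave the sample size per class between $M^2$ and $M^4$, up to logarithmic factors. We have not optimized the dependence on $\kappa$.

## 5. Illustrative Examples

Two binary examples show why simpler corrections are not enough, even with unlimited data. Both use a single agent with $\delta=0$ and the logit $f=\log(p_1/p_2)$.

*Subtracting the training mean.* Let $p$ be the true posterior, with $f$ bounded. With unlimited training data, the debiased statistic of [1, 2] is $c=f-\bar{\mathbb E}f$. It satisfies

$$
\mathbb E_1e^{-c}=e^{\bar{\mathbb E}f},\qquad\mathbb E_2e^{c}=e^{-\bar{\mathbb E}f},\qquad2\,\bar{\mathbb E}f=D(L_1\|L_2)-D(L_2\|L_1).
$$

It is therefore reliable only when the two divergences coincide.

For instance, let $h\in\{0,1\}$, $L_1(1)=0.01$ and $L_2(1)=0.01e^{-20}$. Then $c(0)=-\bar L(1)[f(1)-f(0)]<-0.1$. Under class 1, the first 68 observations are all zero with probability $0.99^{68}>1/2$. In that case the belief in the true class is below $e^{-6.8}<0.0012$, although the agent is consistent. With reliable scores, the probability of *ever* falling this low is at most $0.0024$, by (3).

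*Rescaling the logit.* Consider all corrections of the form $sf+t$, which include temperature and Platt scaling [19]. Let $h\in\{\pm1,\pm2\}$, with $f(\pm1)=\pm\log B$ and $f(\pm2)=\pm B$ for a large $B$. Under class 1, let $h=1$ with probability $1-B^{-2}$ and $h=-2$ otherwise. Class 2 is the mirror image. The classifier makes rare but confident errors, and $R(p)\to0$ as $B\to\infty$.

Multiplying the two inequalities in (2) shows that a reliable correction must have $B^{-2}e^{sB}\le1$, that is, $s\le2\log B/B$. By convexity of the logistic loss, its risk is at least

$$
(1-B^{-2})\log\big(1+e^{-2(\log B)^2/B}\big)\longrightarrow\log2.
$$

Every reliable affine correction thus reduces this nearly perfect classifier to the risk of random guessing. In contrast, setting (B) of Theorem 1 makes it reliable with an added risk of $O(\sqrt{\log(N/\beta)/N})$, uniformly in $B$.

## References

[1] V. Bordignon, S. Vlaski, V. Matta, and A. H. Sayed, "Network classifiers based on social learning," in *Proc. IEEE ICASSP*, 2021. arXiv:2010.12306.

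[2] V. Bordignon, S. Vlaski, V. Matta, and A. H. Sayed, "Learning from heterogeneous data based on social interactions over graphs," *IEEE Trans. Information Theory*, 2023. arXiv:2112.09483.

[3] P. Hu, V. Bordignon, M. Kayaalp, and A. H. Sayed, "Non-asymptotic performance of social machine learning under limited data," arXiv:2306.09397.

[4] P. Hu, M. Kayaalp, and A. H. Sayed, "Test-time collaborative classification over multi-agent networks," arXiv:2608.24787, 2026.

[5] M. Carpentiero, V. Bordignon, V. Matta, and A. H. Sayed, "Doubly adaptive social learning," arXiv:2504.17370, 2025.

[6] C.-Y. Hsu and S. Shekhar, "Classifier-based nonparametric sequential hypothesis testing," arXiv:2603.20135, 2026.

[7] J. Z. Hare, C. A. Uribe, L. Kaplan, and A. Jadbabaie, "Non-Bayesian social learning with uncertain models," *IEEE Trans. Signal Processing*, vol. 68, pp. 4178–4193, 2020.

[8] P. Grünwald, R. de Heide, and W. Koolen, "Safe testing," *J. Royal Statistical Society B*, vol. 86, 2024.

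[9] P. Gopalan, L. Hu, and G. N. Rothblum, "On computationally efficient multi-class calibration," arXiv:2402.07821, 2024.

[10] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[11] J. Q. Li, *Estimation of Mixture Models*, Ph.D. thesis, Yale University, 1999.

[12] M. Larsson, A. Ramdas, and J. Ruf, "The numeraire e-variable and reverse information projection," *Annals of Statistics*, vol. 53, 2025.

[13] J. Rottland and G. Rigoll, "Tied posteriors: An approach for effective introduction of context dependency in hybrid NN/HMM LVCSR," in *Proc. IEEE ICASSP*, 2000.

[14] T. D. Hocking, A. Joulin, F. Bach, and J.-P. Vert, "Clusterpath: An algorithm for clustering using convex fusion penalties," in *Proc. ICML*, 2011.

[15] T. Groves, "Incentives in teams," *Econometrica*, vol. 41, pp. 617–631, 1973.

[16] M. Frick, R. Iijima, and Y. Ishii, "Belief convergence under misspecified learning: A martingale approach," *Review of Economic Studies*, vol. 90, 2023.

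[17] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. American Statistical Association*, vol. 58, pp. 13–30, 1963.

[18] M. Mohri, A. Rostamizadeh, and A. Talwalkar, *Foundations of Machine Learning*, 2nd ed., MIT Press, 2018.

[19] C. Guo, G. Pleiss, Y. Sun, and K. Q. Weinberger, "On calibration of modern neural networks," in *Proc. ICML*, 2017.
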